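# Tail behaviour of the Kolmogorov–Smirnov statistic in high dimensions

Claude

*Autonomous unpublished manuscript*

Let $F_n$ be the empirical distribution function of $n$ i.i.d. observations from a continuous distribution function $F$ on $\mathbb R^k$, and let $T=\sqrt n\sup|F_n-F|$. Suppose that $k\to\infty$, that $n/k\to\infty$, and that the coordinates are independent or, more generally, exceed high levels as independent ones do. It is shown that $T/\sqrt k$ converges to a constant $\kappa$, and that
$$k^{-1}\log P\{T>a\sqrt k\}\to-J(a)\qquad\text{for }a>\kappa .$$
Neither $\kappa$ nor $J$ depends on $F$. Both are identified through a variational problem for the two-parameter Brownian sheet, and $0.811<\kappa<0.858$. In particular, in this regime the star discrepancy of random points is asymptotic to $\kappa\sqrt{k/n}$. For the one-sided Gaussian limit, independence is shown to be least favourable, in every dimension, among laws that are left tail decreasing in sequence.

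*Key words and phrases.* Empirical processes, Kolmogorov–Smirnov tests, Brownian sheet, star discrepancy, large deviations, Parisi formula.

## 1. Introduction

In one dimension the limit law of the Kolmogorov–Smirnov (KS) statistic is explicit, and it is the same for every continuous distribution function (d.f.). In $k\ge2$ dimensions both properties are lost, and much work has gone into finding substitutes. Kiefer (1961) bounded the tail by $c(k,\varepsilon)e^{-2(1-\varepsilon)\lambda^2}$. Adler and Brown (1986) found the polynomial factor for the Gaussian limit $W_F$ of $\sqrt n(F_n-F)$. For large $\lambda$, and under a regularity condition for the lower bound,
$$c(F)\lambda^{2(k-1)}e^{-2\lambda^2}\le P\{\sup W_F>\lambda\}\le C(k)\lambda^{2(k-1)}e^{-2\lambda^2}.\tag{1.1}$$
Exact asymptotics, again for fixed $k$, are given by Hogan and Siegmund (1986) and Bai and Kalaj (2018), among others.

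For independent coordinates, Cabaña (1984) and Adler and Brown also extended an inequality of Goodman (1976) to
$$P\{\sup W_F>\lambda\}\ge e^{-2\lambda^2}\sum_{j<k}(2\lambda^2)^j/j!.\tag{1.2}$$
The right side tends to one if $\lambda=a\sqrt k$ with $a<1/\sqrt2$. So when $k$ is large the statistic lives on a scale about which (1.1) says nothing.

It is known that $\sqrt k$ is the correct scale. Heinrich, Novak, Wasilkowski and Woźniakowski (2001) deduced from Talagrand (1994) that the star discrepancy $\sup|F_n-F|$ of uniform random points is $O(\sqrt{k/n})$, and Doerr (2014) proved a lower bound of the same order. Aistleitner (2011) obtained the explicit constant 10, with positive probability and for all $n$ and $k$. Later work has brought this below $2.5$ (Gnewuch, Pasing and Weiss, 2021; Suzuki, 2026). These arguments do not show that an exact constant exists.

Our aim is to find the constant, together with the exponential rate of the whole upper tail. We may take $F=F^{(k)}$ to have uniform marginals on $I^k=[0,1]^k$. Write $|x|=\prod x_i$ and $K_m=[e^{-m/k},1]^k$, and call the sequence $F^{(k)}$ *weakly dependent* if
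$$\sup_{x\in K_m}\big|F^{(k)}(x)-|x|\big|\to0\quad\text{as }k\to\infty,\ \text{for every }m>0.\tag{1.3}$$
This involves only a small corner of the cube. It holds for independent coordinates, and also under the usual conditions of extreme value theory (Section 4). Let $T$ be a one-sided or two-sided KS statistic. We shall prove that under (1.3), if $k\to\infty$ and $n/k\to\infty$, then
$$T/\sqrt k\to\kappa,\qquad k^{-1}\log P\{T>a\sqrt k\}\to-J(a)\quad(a>\kappa).\tag{1.4}$$
To this order, and within this class, the statistic is once more distribution free.

To describe $\kappa$ and $J$, let $Z(p,s)$, $p,s\ge0$, be a two-parameter Brownian sheet. Let $\mathcal F_p$ be generated by $Z(q,\cdot)$, $q\le p$, and by an independent uniform variable. A *rule* is an integrable, $\mathcal F_1$-measurable variable $S\ge0$. The uncertainty about $S$ that remains at time $p$ is
$$\Delta_S(p)=\int_0^\infty E\operatorname{var}(1\{S>s\}\mid\mathcal F_p)\,ds .$$
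The rule is *admissible* if
$$\int_p^1\Delta_S(q)\,dq\le\int_p^1\log(1/q)\,dq\qquad\text{for }0\le p\le1.\tag{1.5}$$
Set
$$A(S)=e^{-ES/2}EZ(1,S),\qquad V(S)=e^{-ES}\Big(1-e^{-ES}-\int_0^1\Delta_S\Big).$$
Then, with $S$ ranging over admissible rules,
$$\kappa=\sup_SA(S),\qquad J(a)=\inf_S\frac{(a-A(S))^2}{2V(S)}.\tag{1.6}$$

We have no closed form for these quantities, but in Section 5 we show that
$$0.811<\kappa<0.858,\qquad J(a)=2a^2-\log(4ea^2\log2)+o(1)\quad(a\to\infty).\tag{1.7}$$
Thus (1.2) is not sharp in high dimensions. For large $a=\lambda/\sqrt k$, the quantity $e^{-kJ(a)}$ behaves like $(4\lambda^2\log2)^ke^{-2\lambda^2}/k!$ on the exponential scale, and so (1.4) joins up with (1.1).

Adler and Brown identified the worst $F$ in two dimensions, and doubted that there is one in higher dimensions. In Section 6 we show that within a standard class of positively dependent laws there is one in every dimension, namely the uniform law. Hence $\kappa$ and $J$ also describe the worst case over that class. The worst case over all $F$ is different, and we do not determine it.

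The proofs start from the observation that, near the upper corner of the cube, the $k$-parameter Brownian sheet is a mean field spin glass whose spins are the indicators of intervals. We borrow several ideas from that subject.

- The upper bound is of the type introduced by Guerra (2003), in the form given by Aizenman, Sims and Starr (2003).
- The lower bound uses the Parisi formula (Talagrand, 2006) for vector spins (Panchenko, 2018; Chen, 2023a, b), and the superadditivity argument of Guerra and Toninelli (2002).
- For Ising spins, the Parisi formula was written as a supremum over martingales by Mourrat (2023). Large deviations were studied by Talagrand (2007), and by Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat (2026), whose rate function has the same shape as (1.6).

Klimovsky (2012) applied spin glass methods to Gaussian fields with isotropic increments.

Section 2 contains supporting material. Section 3 treats the Gaussian limit for the uniform law, and Section 4 proves (1.4). We end the present section with notation.

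Put $X_n=\sqrt n(F_n-F)$. We allow $n=\infty$, in which case $X_\infty=W_F$ is the centred Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$. Let $T^\pm=\sup(\pm X_n)$, and let $T$ stand for any one of $T^+$, $T^-$ and $T^+\vee T^-$. The Brownian sheet on $I^k$ is $W$. Its pinned version is $\mathring W(x)=W(x)-|x|W(\mathbf 1)$, which is independent of $W(\mathbf 1)$.

For a process $X$ with independent copies $X^1,X^2,\dots$, write
$$\mathcal M_N(X;U)=E\max_{j\le N}\sup_{x\in U}X^j(x).$$
We omit $U$ when it is the whole index set.

For $s\in[0,\infty)^k$, put
$$x(s)=(e^{-s_i/k})_{i\le k},\qquad\bar s=\frac1k\sum s_i,\qquad d(s,s')=\frac1{2k}\sum|s_i-s_i'| .$$
If $\bar s=\bar s'=\tau$ and $v=e^{-\tau}$, then
$$|x(s)|=v,\qquad|x(s)\wedge x(s')|=ve^{-d(s,s')},\qquad\frac1k\sum s_i\wedge s_i'=\tau-d(s,s').\tag{1.8}$$

## 2. Some preliminaries

We first record the Gaussian comparisons that we need.

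**LEMMA 2.1.** *Let $X$ and $Y$ be centred Gaussian processes on a finite set $U$.*

(a) *If they have equal variances, and the covariances of $X$ are at least those of $Y$, then $P\{\max X>\lambda\}\le P\{\max Y>\lambda\}$ for all $\lambda$.*

(b) *If $E(X_u-X_{u'})^2\le E(Y_u-Y_{u'})^2$ for all $u,u'$, then $E\max(X+f)\le E\max(Y+f)$ for every function $f$ on $U$.*

(c) *If $E(X_u-X_{u'})^2\le E(Y_u-Y_{u'})^2+\varepsilon$ and $\operatorname{var}X_u\le\operatorname{var}Y_u+\varepsilon/2$ for all $u,u'$, then*
$$\mathcal M_N(X)\le\mathcal M_N(Y)+\sqrt{\varepsilon\log(N\,\#U)} .$$

Part (a) is the inequality of Slepian (1962). Part (b) is that of Sudakov and Fernique, in the form given by Chatterjee (2005). Part (c) follows from (b) on adding independent $N(0,\varepsilon/2)$ variables to all the coordinates of all the copies of $Y$. Parts (a) and (b) extend to separable processes by taking limits.

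We shall also use Gaussian concentration. If each of $\xi_1,\dots,\xi_r$ is the supremum of a centred Gaussian process with variances at most $\frac14$, then
$$\operatorname{var}\xi_j\le\tfrac14,\qquad E\max_j\xi_j\le\max_jE\xi_j+\sqrt{\tfrac12\log r}.\tag{2.1}$$

We turn to the variational problem. Put
$$\ell(p)=1-p+p\log p\quad(p\ge0),\qquad b_S(p)=\ell(p)-\int_p^1\Delta_S\quad(0\le p\le1).$$
Then $\ell\ge0$, and (1.5) says that $b_S\ge0$. The function $\Delta_S$ is nonincreasing, is at most $ES$, and vanishes for $p\ge1$.

With $\tau=ES$ and $v=e^{-\tau}$, we have $V(S)=v(b_S(0)-v)$. An admissible rule satisfies $\int_0^1\Delta_S\le\tau v+\ell(v)=1-v$, so that $0\le V(S)\le\frac14$. Also $\sup_s(Z(1,s)-\mu s)$ is exponential with mean $1/(2\mu)$. Hence every rule satisfies
$$EZ(1,S)\le\inf_{\mu>0}\Big(\frac1{2\mu}+\mu\tau\Big)=\sqrt{2\tau}.\tag{2.2}$$

For $h\ge0$ define
$$\kappa(h)=\sup\big\{A(S)+\sqrt{2hV(S)}:S\text{ admissible}\big\}.\tag{2.3}$$
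This is a convex, nondecreasing, Lipschitz function of $\sqrt h$, and $\kappa(0)=\kappa$. The constant rule $S=\log2$ shows that $J$ is finite. For $a>\kappa$ we have $J(a)\ge2(a-\kappa)^2>0$ and $\kappa(J(a))\le a$. Convexity and the definition of $J$ now give
$$\kappa(h)<a\ \text{ if }h<J(a),\qquad\kappa(h)>a\ \text{ if }h>J(a).\tag{2.4}$$

Two rules can be mixed by tossing a coin at time zero. The quantities $ES$, $EZ(1,S)$ and $\Delta_S$ are affine under mixing.

**LEMMA 2.2.** (a) *Let $0<c<1$, and let $S$ be a rule with $b_S\ge-\ell(c)$. Then there is an admissible rule $S'$, with the same law as $S$, such that $A(S')=\sqrt c\,A(S)$ and $\int_0^1\Delta_{S'}=c\int_0^1\Delta_S$.*

(b) *For every rule $S$ there are finitely valued rules $S_j$ such that $ES_j\to ES$, $EZ(1,S_j)\to EZ(1,S)$, and $\Delta_{S_j}\to\Delta_S$ uniformly.*

**PROOF.** (a) Let $S'$ be the same function of the sheet $c^{-1/2}Z(cp,s)$ as $S$ is of $Z$. Then $\Delta_{S'}(p)=\Delta_S(p/c)$, and $EZ(1,S')=EZ(c,S')=\sqrt c\,EZ(1,S)$. For $p\le c$,
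$$\int_p^1\Delta_{S'}\le c\,\ell(p/c)+\ell(c)=\int_p^c\log(c/q)\,dq+\ell(c)\le\ell(p).$$
For $p>c$ the left side vanishes.

(b) Take $S_j=2^{-j}\lfloor2^jS\rfloor\wedge j$. The triangle inequality in $L^2$ gives $|\Delta_{S_j}^{1/2}-\Delta_S^{1/2}|^2\le E|S-S_j|$. Moreover $|Z(1,S_j)|\le S+\sup_s(|Z(1,s)|-s)$, which is integrable. Dominated convergence finishes the proof. ∎

Applying (b), then (a), and letting $c\uparrow1$, we see that (2.3) is unchanged if $S$ is required to be finitely valued with $V(S)>0$.

We shall need vector valued rules as well. Let $B$ be a standard Brownian motion in $\mathbb R^D$ relative to some filtration $(\mathcal F_p)$, and let $\Omega\subset\mathbb R^D$ be finite. For an $\Omega$-valued variable $\sigma$, put
$$\Delta_\sigma(p)=E\|\sigma-E(\sigma\mid\mathcal F_p)\|^2.$$
Call $\sigma$ admissible if it is $\mathcal F_1$-measurable and $\Delta_\sigma$ satisfies (1.5).

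Finitely valued rules are a special case. Identify a number $s$ with $1_{[0,s]}\in L^2[0,\infty)$, so that the inner product of $s$ and $s'$ is $s\wedge s'$. Finitely many such indicators span a Euclidean space. This space carries a Brownian motion with $B(p)\cdot1_{[0,s]}=Z(p,s)$, and the two definitions of $\Delta$ agree.

Now let $0=p_0<\dots<p_r=t$, and let $\gamma$ take the value $\gamma_j\ge0$ on $[p_j,p_{j+1})$. For a functional $\phi$ of the noise up to time $t$, set
$$\phi_r=\phi,\qquad\phi_j=\gamma_j^{-1}\log E(e^{\gamma_j\phi_{j+1}}\mid\mathcal F_{p_j}),\qquad\Phi_\gamma(\phi)=\phi_0 .\tag{2.5}$$
When $\gamma_j=0$, the middle expression means the conditional expectation. The map $\Phi_\gamma$ is monotone, and it is additive over functionals of independent noises. It sends a Wiener integral with nonrandom integrand $f$ to $\frac12\int\gamma f^2$.

**LEMMA 2.3.** *For any function $f$ on $\Omega$,*
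$$\Phi_\gamma\Big(\max_{\omega\in\Omega}[B(t)\cdot\omega+f(\omega)]\Big)=\sup_\sigma\Big\{E[B(t)\cdot\sigma+f(\sigma)]+\frac12\int_0^t\gamma\,\big(E\|\sigma\|^2-\Delta_\sigma\big)\Big\},$$
*where $\sigma$ ranges over the $\mathcal F_t$-measurable, $\Omega$-valued variables.*

**PROOF.** Let $\psi$ be smooth with bounded derivatives. We use the representation
$$\Phi_\gamma(\psi(B(t)))=\sup_uE\Big[\psi\Big(B(t)+\int_0^t\gamma u\Big)-\frac12\int_0^t\gamma\|u\|^2\Big],\tag{2.6}$$
where $u$ is bounded and progressively measurable (Boué and Dupuis, 1998; Auffinger and Chen, 2015).

To verify it, note that the recursion (2.5) solves the equation
$$\partial_p\Psi+\tfrac12\big(\operatorname{tr}\nabla^2\Psi+\gamma\|\nabla\Psi\|^2\big)=0,\qquad\Psi(t,\cdot)=\psi .$$
By Itô's formula, the expectation in (2.6) equals $\Psi(0,0)-\frac12E\int\gamma\|u-\nabla\Psi\|^2$, with $\nabla\Psi$ evaluated along the controlled path. The last term vanishes for the feedback control $u=\nabla\Psi$.

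By uniform approximation, (2.6) also holds when $\psi$ is the maximum in the statement. Write the expectation of that maximum as a supremum over $\sigma$, and interchange the two suprema. For fixed $\sigma$ the best control is $u(p)=E(\sigma\mid\mathcal F_p)$. For this control $E\|u(p)\|^2=E\|\sigma\|^2-\Delta_\sigma(p)$. ∎

## 3. The uniform case

We shall study tails through the maximum of $N$ independent copies, where $N$ is about $e^{hk}$. The two results of this section are the following.

**THEOREM 3.1.** *For all $k\ge1$, $N\ge1$ and $0<v<1$,*
$$\mathcal M_N(\mathring W;\{|x|=v\})\le\sqrt k\;\kappa(k^{-1}\log N).$$

**THEOREM 3.2.** *Let $h\ge0$, $N=\lceil e^{hk}\rceil$ and $a<\kappa(h)$. Then there is an $m$ such that*
$$\liminf_{k\to\infty}k^{-1/2}\mathcal M_N(\mathring W;K_m)\ge a.$$

**PROOF OF THEOREM 3.1.** We compare the sheet with a process indexed by a tree, in which the coordinates decouple, and then apply the minimax theorem.

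Put $\tau=\log(1/v)$ and $h=k^{-1}\log N$. It suffices to treat $x(U)$, where $U$ is a finite subset of $\{\bar s=\tau\}$. Let $\Omega$ be the set of all coordinates of points of $U$, and put
$$H(s)=\sqrt{k/v}\;W(x(s)),\qquad\mathsf m=(kv)^{-1/2}\mathcal M_N(\mathring W;x(U)).$$
By (1.8), $H$ has covariance $ke^{-d}$. It is the sum of $\sqrt{k/v}\,\mathring W$ and the independent variable $\sqrt{kv}\,W(\mathbf 1)$. Jensen's inequality therefore gives, for $\theta>0$,
$$\mathsf m\le\frac h\theta-\frac{\theta v}2+\frac1{\theta k}\log Ee^{\theta\max_UH}.\tag{3.1}$$

Fix $0=p_0<\dots<p_r=1$ and $\nu_1,\dots,\nu_{r-1}>0$. Put $\gamma_0=\theta$ and $\gamma_j=\gamma_{j-1}+2\nu_j$. Take a rooted tree of depth $r$ in which every internal vertex has countably many children. Independently for each vertex of depth $j$, label the edges to its children by the points of a Poisson process with intensity $\gamma_je^{-\gamma_ju}du$. For a leaf $\alpha$, let $u_\alpha$ be the sum of the labels on its path.

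Each edge leaving depth $j$ also carries independent increments, over $[p_j,p_{j+1}]$, of $k$ sheets and of one real Brownian motion. Joining these along the path to $\alpha$ gives sheets $Z_1^\alpha,\dots,Z_k^\alpha$ and a Brownian motion $w^\alpha$. Finally, each edge leaving the root carries an independent copy of $H$. Write $H^\alpha$ for the copy on the path to $\alpha$.

Suppose that $(u_i)$ is Poisson with intensity $\gamma e^{-\gamma u}du$, and that $(\xi_i)$ are i.i.d. marks. Then $\max(u_i+\xi_i)$ has the law of $\max u_i+\gamma^{-1}\log Ee^{\gamma\xi}$. Apply this from the leaves to the root. For a functional $\phi^\alpha$ of the Gaussian variables on a path, having all exponential moments, we obtain
$$E\sup_\alpha(u_\alpha+\phi^\alpha)=E\sup_\alpha u_\alpha+\Phi_\gamma(\phi).\tag{3.2}$$
Here $H$ is revealed in the first step of (2.5). The first term on the right is finite because the $\gamma_j$ are strictly increasing.

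Now compare the processes
$$X(\alpha,s)=H^\alpha(s)+\sqrt{k\tau}\,w^\alpha(1),$$
$$Y(\alpha,s)=\sum_iZ_i^\alpha(1,s_i)+\sqrt k\int_0^1\sqrt{\log(1/q)}\,dw^\alpha(q).$$
Both have variance $k(1+\tau)$. Let the last common ancestor of $\alpha$ and $\alpha'$ have depth $j$, and write $p=p_j$ and $d=d(s,s')$. If $j=0$, both covariances vanish. Otherwise they are
$$k(e^{-d}+\tau p)\qquad\text{and}\qquad kp\,\big(\tau-d+1+\log(1/p)\big).$$
The first is at least the second, by the inequality $e^y\ge1+y$ with $y=\log(1/p)-d$. Lemma 2.1(b), applied conditionally on the labels, gives
$$E\sup(u_\alpha+X)\le E\sup(u_\alpha+Y).$$

For real $\mu$ and $s\in U$,
$$\sum_iZ_i^\alpha(1,s_i)\le k\mu\tau+\sum_i\max_{\omega\in\Omega}\big(Z_i^\alpha(1,\omega)-\mu\omega\big).$$
So (3.2) and Lemma 2.3 yield
$$\frac1{\theta k}\log Ee^{\theta\max H}+\frac\tau2\int_0^1\gamma\le\sup_S\Big\{EZ(1,S)+\mu(\tau-ES)+\frac12\int_0^1\gamma(q)\big(ES-\Delta_S(q)+\log(1/q)\big)dq\Big\},$$
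where $S$ ranges over all $\Omega$-valued rules. Absorb $\frac12\int\gamma$ into $\mu$, and use (3.1). We find that
$$\mathsf m\le\sup_S\Big\{EZ(1,S)+\mu(\tau-ES)+\frac h\theta+\frac\theta2\big(b_S(0)-v\big)+\sum_{j=1}^{r-1}\nu_jb_S(p_j)\Big\}\tag{3.3}$$
for all $\theta>0$, all $\nu_j>0$ and all real $\mu$.

Let $\mathcal C$ be the closure of the set of vectors
$$\big(EZ(1,S),\,ES,\,b_S(p_0),\dots,b_S(p_{r-1})\big).$$
This set is compact, and it is convex by mixing. The expression in braces in (3.3) is affine on $\mathcal C$ and convex in $(\theta,\mu,\nu)$. By Sion's minimax theorem there is a point $(z,\tau',b_0,\dots,b_{r-1})$ of $\mathcal C$ at which its infimum over $(\theta,\mu,\nu)$ is at least $\mathsf m$. This forces
$$\tau'=\tau,\qquad b_j\ge0\ \text{ for all }j,\qquad b_0\ge v,\qquad\mathsf m\le z+\sqrt{2h(b_0-v)}.$$

Fix $c<1$. Since $\Delta_S\le\max\Omega$, the functions $b_S$ are equicontinuous. So if the partition is fine enough, every rule whose vector is close to this point satisfies $b_S\ge-\ell(c)$. Lemma 2.2(a) then gives $\sqrt{cv}\,\mathsf m\le\kappa(h)$. Let $c\uparrow1$. ∎

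For the lower bound we need the Parisi formula. Let $\Omega\subset\mathbb R^D$ be finite, and fix $\beta>0$ and $\tau\ge0$. Let $G$ be the centred Gaussian process on $\Omega^k$ with covariance
$$k\beta^2e^{-\tau}\big(e^{\omega\cdot\omega'/k}-1\big),$$
and put $Q(\omega)=k^{-1}\sum_i\omega_i\omega_i^{\mathsf T}$. Given a symmetric matrix $y$, assign to $\omega\in\Omega^k$ the weight
$$(\#\Omega)^{-k}\exp\big\{G(\omega)-\tfrac12\operatorname{var}G(\omega)+k\operatorname{tr}(yQ(\omega))\big\}.$$
Let $\mathcal Z$ be the total weight, and let $\langle\cdot\rangle$ denote the weighted average.

**LEMMA 3.1** (Chen). *The limit $\mathcal P(y)=\lim k^{-1}E\log\mathcal Z$ exists and is differentiable in $y$, and $E\langle\|Q-\nabla\mathcal P(y)\|\rangle\to0$. Furthermore,*
$$\mathcal P(y)=\inf_\Pi\Big\{\beta\,\Phi_\gamma(\phi)+\frac{\beta^2}2\big(E[\tau\Pi+\ell(\Pi)]-1+e^{-\tau}\big)\Big\}.\tag{3.4}$$
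*Here $\Pi$ ranges over finitely valued variables with $\Pi\ge e^{-\tau}$. We put $t=1\vee\max\Pi$ and $\gamma(p)=\beta P\{\Pi\le p\}$ for $0\le p<t$, and*
$$\phi=\frac1\beta\log\Big[\frac1{\#\Omega}\sum_{\omega\in\Omega}\exp\big\{\beta B(t)\cdot\omega-\tfrac12\beta^2t\|\omega\|^2+\omega\cdot y\omega\big\}\Big].$$

This is Theorem 1.1 of Chen (2023a), together with (1.3), Theorem 1.1 and Proposition 2.3 of Chen (2023b), for the convex function $\xi(M)=\beta^2e^{-\tau}(e^{\operatorname{tr}M}-1)$. The restriction there to spins in the unit ball is removed by scaling.

The translation into the present notation is as follows. Since $\nabla\xi$ is a multiple of the identity, a matrix path $\pi$ enters the formula only through $\Pi=e^{\operatorname{tr}\pi(u)-\tau}$, where $u$ is uniform on $[0,1]$. Step paths suffice, by continuity of the Parisi functional. For these, the cascade in the formula is evaluated by (2.5); see Panchenko (2013, Theorem 2.9). Continuing the recursion beyond $\max\Pi$, where $\gamma=\beta$, changes nothing, because the exponentials in $\phi$ are martingales.

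**LEMMA 3.2.** *Let $Y$ be the centred Gaussian process on $\Omega^k$ with covariance $\exp(-\|\omega-\omega'\|^2/2k)$. Let $\sigma$ be $\Omega$-valued and admissible, and put $z=E\sigma\sigma^{\mathsf T}$. Then for every $\varepsilon>0$,*
$$\liminf_{k\to\infty}k^{-1/2}E\max\{Y(\omega):\|Q(\omega)-z\|\le\varepsilon\}\ge E[B(1)\cdot\sigma].$$

**PROOF.** Take $\tau=\operatorname{tr}z=E\|\sigma\|^2$ in Lemma 3.1. For every $\Pi$ we have
$$\int_0^t\gamma=\beta(t-E\Pi),\qquad\int_0^t\gamma\Delta_\sigma=\beta E\int_{\Pi\wedge1}^1\Delta_\sigma\le\beta E\ell(\Pi).$$
Bound the sum in $\phi$ below by its largest term, and use $\sigma$ in Lemma 2.3. Since $E[B(t)\cdot\sigma]=E[B(1)\cdot\sigma]$, all the terms of (3.4) that involve $\Pi$ cancel. What remains is
$$\mathcal P(y)-\operatorname{tr}(yz)\ge\beta E[B(1)\cdot\sigma]-\tfrac12\beta^2(1-e^{-\tau})-\log\#\Omega\qquad\text{for all }y.\tag{3.5}$$

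For $\delta>0$, let $y$ minimize $\mathcal P(y)-\operatorname{tr}(yz)+\delta\|y\|^2$, and put $z_\delta=\nabla\mathcal P(y)$. Then $z_\delta=z-2\delta y$, so that $\operatorname{tr}(yz_\delta)\le\operatorname{tr}(yz)$. By (3.5), $\delta\|y\|^2$ stays bounded as $\delta\to0$. Hence $z_\delta\to z$.

By Lemma 3.1, asymptotically all the weight lies where $Q$ is arbitrarily close to $z_\delta$. Both $k^{-1}\log\mathcal Z$ and $k^{-1}\max G$ concentrate about their means. So for small $\delta$,
$$\mathcal P(y)\le\liminf_k\frac1kE\max_{\|Q-z\|\le\varepsilon}G-\tfrac12\beta^2e^{-\tau}\big(e^{\operatorname{tr}z_\delta}-1\big)+\operatorname{tr}(yz).$$
Combine this with (3.5) and let $\delta\to0$. The law of $G/\beta$ does not depend on $\beta$, so we may then let $\beta\to\infty$. This gives
$$\liminf_k\frac1kE\max_{\|Q-z\|\le\varepsilon}\frac G\beta\ge E[B(1)\cdot\sigma].$$

With $\zeta$ an independent standard normal variable, a version of $Y$ is
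$$e^{(\tau-\operatorname{tr}Q)/2}\Big(\frac G{\beta\sqrt k}+e^{-\tau/2}\zeta\Big).$$
The prefactor is $1+O(\varepsilon)$ on the set in question, and $E\max|Y|=O(\sqrt k)$. This proves the lemma up to an error $O(\varepsilon)$. The error can be dropped, because the maximum is nondecreasing in $\varepsilon$. ∎

**PROOF OF THEOREM 3.2.** By (2.1), the case $h=0$ follows from the case of small positive $h$. So let $h>0$. Choose a finitely valued admissible rule $S$ with $V=V(S)>0$, write $A=A(S)$, and choose a number $a'$, in such a way that
$$a<a'<A+\sqrt{2hV}.$$
Put $\tau=ES>0$, $v=e^{-\tau}$, $b=b_S(0)$ and $m=2\max S$, so that $V=vb-v^2$. Define
$$U_k=\{x(s):s\in[0,m]^k,\ \bar s=\tau\}\subset K_m,\qquad M_k=\sup_{U_k}\mathring W .$$

The first part of the argument enlarges the spins so as to imitate independent copies of the sheet. We claim that for every $h'>0$, with $N'=\lceil e^{h'k}\rceil$,
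$$\liminf_kk^{-1/2}\mathcal M_{N'}(W;U_k)\ge A+\sqrt{2h'vb}.\tag{3.6}$$

Take $0<h''<h'$ and $0<b'<b$. Choose $t_0\in(0,1)$ so that $b_S\ge b'$ on $[0,t_0]$. For a large integer $L$, put
$$\delta=h''/\log L,\qquad R=b'/(\delta t_0).$$
Adjoin an independent $L$-dimensional Brownian motion $B'$, and define $\eta\in\mathbb R^L$ as follows. An independent coin, tossed at time zero, sets $\eta=0$ with probability $1-\delta$. Otherwise $\eta=\sqrt R\,e_j$, where $j$ maximizes $B'_j(t_0)$ and $e_j$ is the $j$th unit vector.

Then $\Delta_\eta\le\delta R$ before time $t_0$, and $\Delta_\eta=0$ afterwards. Since $\delta Rt_0=b'$, the pair $\sigma=(1_{[0,S]},\eta)$ is admissible. The expected maximum of $L$ independent standard normal variables is asymptotic to $\sqrt{2\log L}$, and so
$$E[B'(1)\cdot\eta]\to\sqrt{2h''b'}\qquad(L\to\infty).$$

Apply Lemma 3.2 to $\sigma$, writing $\omega=(s,\boldsymbol\eta)$. The constraint $\|Q-z\|\le\varepsilon$ implies that $\bar s=\tau+O(\varepsilon)$, and that at most $(\delta+O(\varepsilon))k$ entries of $\boldsymbol\eta$ are nonzero. Fix $L$ large and then take $\varepsilon$ small. The number of possible $\boldsymbol\eta$ is then at most $N'$.

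Attach an independent sheet $W_{\boldsymbol\eta}$ to each $\boldsymbol\eta$. We compare $Y(s,\boldsymbol\eta)$ with
$$v^{-1/2}W_{\boldsymbol\eta}\big(x(\tau s/\bar s)\big),$$
noting that $x(\tau s/\bar s)\in U_k$. Both processes have variance one. For equal values of $\boldsymbol\eta$, their covariances differ by $O(\varepsilon)$, by (1.8). For unequal values, the first covariance is positive and the second is zero. Lemma 2.1(c) and Lemma 3.2 give
$$\liminf_k\,(kv)^{-1/2}\mathcal M_{N'}(W;U_k)\ge EZ(1,S)+E[B'(1)\cdot\eta]-O(\sqrt\varepsilon).$$
Let $\varepsilon\to0$, then $L\to\infty$, and then $h''\uparrow h'$ and $b'\uparrow b$. This proves (3.6).

The second part removes the contribution of $W(\mathbf 1)$. Put
$$\Lambda_k(\theta)=k^{-1}\log Ee^{\theta\sqrt kM_k}.$$
On $U_k$ we have $W=\mathring W+vW(\mathbf 1)$. Thus, as in (3.1),
$$\theta k^{-1/2}\mathcal M_{N'}(W;U_k)\le k^{-1}\log N'+\Lambda_k(\theta)+\theta^2v^2/2 .$$
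Taking $h'=\theta^2vb/2$ in (3.6), we obtain
$$\liminf_k\Lambda_k(\theta)\ge\theta A+\theta^2V/2\qquad(\theta\ge0).\tag{3.7}$$

The functions $\Lambda_k$ are convex and vanish at zero. They are nondecreasing on $[0,\infty)$, because $EM_k\ge0$. So (3.7) holds uniformly on compact sets, and for large $k$ the concave function $\theta a'-\Lambda_k(\theta)$ is negative beyond a fixed value of $\theta$. Since $((a'-A)^+)^2/(2V)<h$, there is a $k_0$ such that
$$\sup_{\theta\ge0}\{\theta a'-\Lambda_{k_0}(\theta)\}<h.\tag{3.8}$$

The last part converts (3.8) into a probability. Split the $k$ coordinates into blocks of length $k_0$ and at most one shorter block. Restrict $s$ to have mean $\tau$ on every block. By (1.8), the process $\sqrt k\,\mathring W$ has covariance $kv(e^{-d}-v)$. Since $e^{-d}$ is convex, this is at most the sum of the corresponding covariances for the blocks, and there is equality on the diagonal.

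By Lemma 2.1(a), $\sqrt kM_k$ is therefore stochastically larger than the sum of $\lfloor k/k_0\rfloor$ independent copies of $\sqrt{k_0}M_{k_0}$ and one independent, tight remainder. Cramér's theorem and (3.8) show that
$$\liminf_k k^{-1}\log P\{M_k>a\sqrt k\}>-h.$$
So the maximum of $N$ copies of $M_k$ exceeds $a\sqrt k$ with probability tending to one. Its variance is at most $\frac14$, and the theorem follows. ∎

## 4. The weakly dependent case

Throughout this section $k\to\infty$, and $n=n(k)\le\infty$ satisfies $n/k\to\infty$. We can now state the main result.

**THEOREM 4.1.** *Let $F^{(k)}$ have uniform marginals and satisfy* (1.3), *and let $k\to\infty$ and $n/k\to\infty$. Let $\kappa$ and $J$ be given by* (1.6). *Then $T/\sqrt k\to\kappa$ in mean square, and for every $a>\kappa$,*
$$k^{-1}\log P\{T>a\sqrt k\}\to-J(a).$$

We begin with two lemmas, which hold for any sequence $F^{(k)}$ with uniform marginals. Fix $h\ge0$, put $N=\lceil e^{hk}\rceil$, and let
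$$\rho_F(x,y)=F(x)+F(y)-2F(x\wedge y).$$
Orthants form a Vapnik–Červonenkis class of dimension $k$. By Haussler (1995), every subset of $I^k$ therefore contains a $\delta$-net for $\rho_F$ with at most $(C/\delta)^k$ points, where $C$ is an absolute constant. The same is true with any probability measure in place of $F$.

**LEMMA 4.1.** *For $0<\delta\le1$,*
$$\limsup_k k^{-1/2}\mathcal M_N\big(X_n(x)-X_n(y);\ \rho_F(x,y)\le\delta\big)\le\varpi(\delta):=C_h\sqrt{\delta\log(2/\delta)} .$$

**PROOF.** Consider a class of functions that are bounded by one and have second moments at most $\delta$. Suppose that its $L^2$ covering numbers are at most $(C/\varepsilon)^r$ under every probability measure. By Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1), the expected supremum of its empirical process is at most
$$C'\big\{\sqrt{r\delta\log(2/\delta)}+rn^{-1/2}\log(2/\delta)\big\},$$
where $C'$ depends only on $C$. For $n=\infty$ this is Dudley's entropy bound.

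Regard the $N$ samples as a single sample from $(I^k)^N$. Apply the bound to the functions
$$(\xi_1,\dots,\xi_N)\mapsto1\{\xi_j\le x\}-1\{\xi_j\le y\},\qquad j\le N,\quad\rho_F(x,y)\le\delta .$$
Their covering numbers are at most $N(C/\varepsilon)^{4k}$. We may thus take $r=4k$, with a constant depending on $h$. ∎

**LEMMA 4.2.** $\mathcal M_N(\pm X_n)=\mathcal M_N(W_F)+o(\sqrt k)$.

**PROOF.** By Lemma 4.1 it is enough to prove this on a $\delta$-net, for each fixed $\delta$. The $N$ copies then form a vector with at most $e^{C_1k}$ coordinates. This vector is $n^{-1/2}$ times a sum of $n$ i.i.d. centred vectors with entries in $[-1,1]$.

Replace the maximum of a vector $(z_u)$ by $\theta^{-1}\log\sum e^{\theta z_u}$, where $\theta=L\sqrt k$. The error is at most $C_1\sqrt k/L$. Following Lindeberg, exchange the summands one at a time for Gaussian vectors with the same covariance.

Let $\xi$ be either of the two vectors in one exchange. Its contribution is $\theta^{-1}\psi(\theta/\sqrt n)$, where $\psi(t)=\log\langle e^{t\xi}\rangle$, and $\langle\cdot\rangle$ is an average over coordinates with weights independent of $\xi$. The expectations of $\psi'(0)$ and $\psi''(0)$ depend only on the first two moments of $\xi$. Moreover
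$$|\psi'''(t)|\le8\,\langle|\xi|^3e^{t\xi}\rangle\,\langle e^{-t\xi}\rangle .$$
By the Cauchy–Schwarz and Jensen inequalities, the right side has bounded expectation for $0\le t\le1$, whether $\xi$ is bounded or Gaussian.

For large $k$ we have $\theta/\sqrt n\le1$. So the $n$ exchanges together cost at most
$$C\theta^2/\sqrt n=CL^2\sqrt k\,\sqrt{k/n}.$$
Let $k\to\infty$ and then $L\to\infty$. ∎

**PROOF OF THEOREM 4.1.** We first show that
$$k^{-1/2}\mathcal M_N(W_F)\to\kappa(h).\tag{4.1}$$

The set $K_m$ is closed under $\wedge$. So by (1.3), the covariances of $W_F$ and $\mathring W$ differ on $K_m$ by $o(1)$, uniformly. Apply Lemma 2.1(c) on a net of $K_m$ for the uniform law, and then use Lemma 4.1. This gives
$$\mathcal M_N(W_F)\ge\mathcal M_N(\mathring W;K_m)-o(\sqrt k).$$
The lower bound in (4.1) now follows from Theorem 3.2.

For the upper bound we must deal with points outside $K_m$, about which (1.3) says nothing. We show that few of their coordinates can be small, and that fixing those coordinates cannot help.

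Let $1/\delta$ be a large integer. Write $x=x'\wedge y$, where $x_i'=x_i\vee e^{-m/k}$, and where $y_i=x_i$ if $x_i<e^{-m/k}$ and $y_i=1$ otherwise. Suppose that $F(x)>\delta$. Then $F(x')>\delta$, and so $|x'|\ge\delta/2$ for large $k$. It follows that $y$ has at most
$$j=\lceil k\log(2/\delta)/m\rceil$$
coordinates different from one. The set of all such $y$ has a $\delta$-net $\mathcal Y$ with at most $\binom kj(C/\delta)^j$ points. Fix $m$ so large that this number is at most $e^{\delta k}$ for large $k$.

For $v\in\{\delta,2\delta,\dots,1\}$, let $\mathcal X_v$ be a $\delta$-net of $K_m\cap\{|x|=v\}$ with at most $(C/\delta)^k$ points. We can increase the coordinates of $x'$ until it reaches one of these level sets. By (1.3), this moves it by at most $2\delta$ in $\rho_F$. Thus every $x\in I^k$ is within $4\delta$ either of $0$ or of a point $x''\wedge y''$ with $x''\in\bigcup_v\mathcal X_v$ and $y''\in\mathcal Y$. Lemma 4.1 and (2.1) give
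$$\mathcal M_N(W_F)\le\max_{v,\,y\in\mathcal Y}\mathcal M_N\big(W_F(\cdot\wedge y);\mathcal X_v\big)+\big(\varpi(4\delta)+\sqrt\delta+o(1)\big)\sqrt k .\tag{4.2}$$

Fix $v$ and $y$, and put $w=v\wedge\frac12$. If $v<1$, map $\mathcal X_v$ into $\{|x|=w\}$ by raising every coordinate to the power $\log w/\log v$. If $v=1$, map the single point of $\mathcal X_v$ anywhere in that set. Denote the image of $x$ by $x^*$. Since $F(x\wedge y)\le v+o(1)$,
$$\operatorname{var}W_F(x\wedge y)\le w(1-w)+o(1)=\operatorname{var}\mathring W(x^*)+o(1).$$

For $x,z\in\mathcal X_v$, write $|x\wedge z|=v^{1+t}$, where $0\le t\le1$. The function $v(1-v^t)$ is nonincreasing on $[\frac12,1]$, because $1+t\ge2^t$. Hence
$$\begin{aligned}E\big(W_F(x\wedge y)-W_F(z\wedge y)\big)^2&\le\rho_F(x,z)=2v(1-v^t)+o(1)\\&\le2w(1-w^t)+o(1)\\&=E\big(\mathring W(x^*)-\mathring W(z^*)\big)^2+o(1).\end{aligned}$$
All the error terms are uniform. By Lemma 2.1(c) and Theorem 3.1, the maximum in (4.2) is at most $(\kappa(h)+o(1))\sqrt k$. Letting $\delta\to0$ proves (4.1).

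By Lemma 4.2, (4.1) also holds with $\pm X_n$ in place of $W_F$. The maximum of $N$ copies of $T^\pm$ has variance at most $\frac14$. For finite $n$ this follows from the bounded differences inequality, since changing the $i$th observation in all $N$ samples changes the maximum by at most $n^{-1/2}$. So this maximum, divided by $\sqrt k$, tends to $\kappa(h)$ in mean square.

The case $h=0$ is the first assertion for $T^\pm$. For general $h$ we conclude that
$$N\,P\{T^\pm>a\sqrt k\}\to\begin{cases}0&\text{if }\kappa(h)<a,\\ \infty&\text{if }\kappa(h)>a.\end{cases}$$
Together with (2.4), this is the second assertion for $T^\pm$. Both assertions pass at once to $T^+\vee T^-$. ∎

**REMARK 1.** Condition (1.3) holds in each of the following cases.

(i) The coordinates $\xi_1,\dots,\xi_k$ of an observation are $r$-dependent for a fixed $r$, and
$$k\max_{i\ne j}P\{\xi_i\wedge\xi_j>1-m/k\}\to0\qquad\text{for every }m.$$
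This follows from the Poisson approximation of Arratia, Goldstein and Gordon (1989, Theorem 1), applied to the number of $i$ with $\xi_i>x_i$.

(ii) $F^{(k)}$ is the copula of $k$ consecutive terms of a stationary Gaussian sequence whose correlations satisfy $r_j\log j\to0$. This follows from Leadbetter, Lindgren and Rootzén (1983, Theorem 4.2.1 and Lemma 4.3.2).

**REMARK 2.** Some growth condition on $n$ is needed, since $T\le\sqrt n$. Some condition on $F$ is needed as well, since $T$ is tight when all the coordinates are equal.

**COROLLARY 4.1.** *Take $n$ independent uniform points in $I^k$, where $k\to\infty$ and $n/k\to\infty$. Their star discrepancy is asymptotic in probability to $\kappa\sqrt{k/n}$. Their discrepancy over all axis-parallel boxes is asymptotic in probability to $\kappa\sqrt{2k/n}$.*

**PROOF.** The first statement is contained in Theorem 4.1. For the second, note that boxes for $\xi$ are orthants for the $2k$-dimensional vector $(\xi_1,1-\xi_1,\dots,\xi_k,1-\xi_k)$. This vector is covered by Remark 1(i). ∎

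## 5. Bounds for the constants

We now extract numerical information from (1.6).

**THEOREM 5.1.** *We have $0.811<\kappa\le\sqrt{2/e}<0.858$. Moreover, as $a\to\infty$,*
$$J(a)=2a^2-\log(4ea^2\log2)+o(1).$$

**PROOF.** By (2.2), $A(S)\le\sqrt{2\tau e^{-\tau}}\le\sqrt{2/e}$. For the lower bound on $\kappa$ we use a rule that maximizes the sheet, less a linear drift, shortly before time one.

First let $S_0$ be the point at which $Z(1,s)-s/2$ attains its maximum $M$. Then $M$ is standard exponential, and $ES_0=EZ(1,S_0)=2$. For $0\le\rho<1$, let $(S_0',M')$ be a conditionally independent copy of $(S_0,M)$ given $\mathcal F_\rho$. The derivative of $M$ with respect to the white noise in $s$ is $1_{[0,S_0]}$. So the Gaussian interpolation formula gives
$$\frac d{d\rho}E[MM']=E[S_0\wedge S_0']=2-\Delta_{S_0}(\rho).$$
Since $EM^2=2$, it follows that
$$g(\rho):=\int_\rho^1\Delta_{S_0}=E[MM']-2\rho .$$

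By time reversal, $(M,M')$ has the stationary law of a planar Brownian motion with correlation $\rho$ and drift $(-\frac12,-\frac12)$, reflected orthogonally in the quadrant. Franceschi and Raschel (2017, Theorem 1 and equation (5)) show that, for $\theta_1,\theta_2\le0$,
$$(\theta_1+\theta_2-\theta_1^2-2\rho\theta_1\theta_2-\theta_2^2)\,Ee^{\theta_1M+\theta_2M'}=\theta_1\chi(\theta_2)+\theta_2\chi(\theta_1).$$
Here, with $\beta=\arccos(-\rho)$,
$$\chi(\theta)=\frac{w'(0)\,\theta}{w(\theta)-w(0)},\qquad w(\theta)=\cos\Big(\frac\pi\beta\arccos\Big[\big(1-2(1+\rho)\theta\big)\cos\frac\beta2\Big]\Big).$$
Comparing coefficients of $\theta_1\theta_2^2$ shows that $g(\rho)$ is the coefficient of $\theta^2$ in $\chi$.

To find that coefficient, write the arccosine as $\beta/2+\varphi$, and put $t=\tan(\beta/2)=\sqrt{(1+\rho)/(1-\rho)}$. Then
$$2(1+\rho)\theta=t\sin\varphi+1-\cos\varphi,\qquad w=-\sin(\pi\varphi/\beta).$$
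Consequently
$$\chi=1+\frac\varphi{2t}+\Big(\frac{\pi^2}{\beta^2}-1\Big)\frac{\varphi^2}6+O(\varphi^3),\qquad\frac\varphi{2t}=(1-\rho)\theta-(1-\rho)^2\theta^2+O(\theta^3),$$
and so
$$g(\rho)=\frac23(1-\rho^2)\Big(\frac{\pi^2}{\beta^2}-1\Big)-(1-\rho)^2.\tag{5.1}$$

In particular,
$$g(0)=1,\quad g(\tfrac12)=\tfrac38,\quad g(\tfrac1{\sqrt2})<0.1735,\quad g(\tfrac{\sqrt3}2)<0.0554,\quad g(1)=0.$$
The function $g$ is convex, because $\Delta_{S_0}$ is nonincreasing. So on each interval in the following table it lies below the line $y-z\rho$.

| interval | $y$ | $z$ | $0.366\,y$ is at most | $1-e^{-0.4z}$ is at least |
|---|---|---|---|---|
| $[0,\frac12]$ | 1 | 1.25 | 0.3660 | 0.3934 |
| $[\frac12,\frac1{\sqrt2}]$ | 0.862 | 0.973 | 0.3155 | 0.3223 |
| $[\frac1{\sqrt2},\frac{\sqrt3}2]$ | 0.699 | 0.743 | 0.2559 | 0.2570 |
| $[\frac{\sqrt3}2,1]$ | 0.414 | 0.414 | 0.1516 | 0.1526 |

Now take $c=0.915$ and $\tau=0.8$. Let $S$ maximize $Z(c,s)-\mu s$, where $\mu$ is chosen so that $ES=\tau$. By scaling, $EZ(1,S)=\sqrt{2c\tau}$. Also $\Delta_S$ vanishes on $[c,1]$, and for $p\le c$,
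$$\int_p^1\Delta_S=\tfrac12c\tau\,g(p/c)\le0.366\,y-0.4\,zp,$$
with $(y,z)$ taken from the appropriate row. Since $\min_p(\ell(p)+up)=1-e^{-u}$ for $u\ge0$, the last two columns show that $S$ is admissible. Hence
$$\kappa\ge e^{-0.4}\sqrt{1.464}>0.811.$$

We turn to $J$, and write $D_S=\int_0^1\Delta_S$. Apply Lemma 2.3 with $t=1$, $\gamma\equiv\theta$ and $f(s)=-(\nu/\theta+\theta/2)s$. Let $\Omega$ increase to the dyadic rationals, and use Lemma 2.2(b). For $\theta,\nu>0$, with the supremum taken over all rules, this gives
$$\begin{aligned}\sup_S\{\theta EZ(1,S)-\tfrac12\theta^2D_S-\nu ES\}&=\log E\exp\sup_s\big(\theta Z(1,s)-(\nu+\tfrac12\theta^2)s\big)\\&=\log\Big(1+\frac{\theta^2}{2\nu}\Big).\end{aligned}\tag{5.2}$$

For an admissible rule with $ES>0$, put $v=e^{-ES}$, and take $\theta=4a\sqrt v$ and $\nu=1/ES$ in (5.2). Since $(a-A)^2/(2V)\ge4a(a-A)-8a^2V$, we obtain
$$J(a)\ge2a^2-1+\inf_{0<v<1}\big\{8a^2(v-\tfrac12)^2-\log\big(1+8a^2v\log(1/v)\big)\big\}.$$
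As $a\to\infty$, the minimizing $v$ tends to $\frac12$. This gives the required lower bound.

For the upper bound take $\theta=\sqrt8\,a$. Let $\Psi(\tau)$ be the supremum of $\theta EZ(1,S)-\frac12\theta^2D_S$ over all rules with $ES=\tau$. This function is finite by (2.2), and concave by mixing. Let $\nu$ be a supergradient at $\tau=\log2$. Since (5.2) tends to infinity as $\nu\downarrow0$, we have $\nu>0$. Therefore
$$\Psi(\tau)=\nu\tau+\log\Big(1+\frac{\theta^2}{2\nu}\Big)>\log\frac{e\theta^2\tau}2 .$$
So there is a rule with $ES=\log2$ and
$$\theta EZ(1,S)-\tfrac12\theta^2D_S\ge\log(4ea^2\log2).\tag{5.3}$$

On the other hand, (5.2) with $\theta/2$ in place of $\theta$ gives $\frac12\theta EZ(1,S)-\frac18\theta^2D_S\le C\log a$. The two inequalities imply that
$$D_S=O(a^{-2}\log a),\qquad EZ(1,S)=O(a^{-1}\log a).$$
We have $b_S\ge-D_S$ and $\ell(c)\ge(1-c)^2/2$. So Lemma 2.2(a) applies with $1-c=O(a^{-1}\sqrt{\log a})$, and
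$$J(a)\le\frac{\big(a-\sqrt{c/2}\;EZ(1,S)\big)^2}{\frac12-D_S}=2a^2-\theta EZ(1,S)+\tfrac12\theta^2D_S+o(1).$$
Now (5.3) completes the proof. ∎

## 6. A least favourable distribution

Let $(\xi_1,\dots,\xi_k)$ have d.f. $F$, with uniform marginals, and put
$$m_i(x)=P\{\xi_i\le x_i\mid\xi_1\le x_1,\dots,\xi_{i-1}\le x_{i-1}\}.$$
The d.f. $F$ is *left tail decreasing in sequence* if each $m_i$, where it is defined, is nonincreasing in $x_1,\dots,x_{i-1}$. This holds whenever
$$F(x\wedge y)F(x\vee y)\ge F(x)F(y)\qquad\text{for all }x,y.$$
Examples include the copulas of max-stable laws, and Archimedean copulas with a log-convex generator. The dependence need not be weak.

The next proof follows the pattern of Adler and Brown's Theorem 3.1, with a different map.

**THEOREM 6.1.** *If $F$ is left tail decreasing in sequence, then for every $k$ and $\lambda$,*
$$P\{\sup W_F>\lambda\}\le P\{\sup\mathring W>\lambda\}.\tag{6.1}$$
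*Furthermore, if $k\to\infty$, $n/k\to\infty$ and $a>\kappa$, then*
$$k^{-1}\log\sup_FP\{T>a\sqrt k\}\to-J(a),$$
*where the supremum is over all such $F$ on $I^k$.*

**PROOF.** Where $F=0$ we have $W_F=0$, so such points may be ignored. On the remaining points consider the map $m=(m_1,\dots,m_k)$. It satisfies $|m(x)|=F(x)$.

Take two such points $x$ and $y$. By induction on $i$, the quantity $m_i(x\wedge y)$ is defined and is at least $m_i(x)\wedge m_i(y)>0$. Indeed, if $x_i\le y_i$ the assumption gives $m_i(x\wedge y)\ge m_i(x)$, and the other case is symmetric. Multiplying over $i$, we get
$$F(x\wedge y)\ge|m(x)\wedge m(y)|.$$
Thus $W_F(x)$ and $\mathring W(m(x))$ have the same variances, and the first has the larger covariances. Lemma 2.1(a) gives (6.1).

It follows that $\mathcal M_N(W_F)\le\mathcal M_N(\mathring W)$. By Lemma 4.2 and (4.1), along any sequence of such d.f.s,
$$\limsup_k k^{-1/2}\mathcal M_N(\pm X_n)\le\kappa(h).$$
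The upper bound on the tail now follows as in the proof of Theorem 4.1. The uniform law belongs to the class, and it supplies the lower bound. ∎

For this class, then, and in the regime of the theorem, the band $F_n\pm a\sqrt{k/n}$ covers $F$ with probability tending to one, uniformly in $F$, if $a>\kappa$. No $a<\kappa$ has this property.

The restriction on $F$ cannot be dropped. Let $k=2j$, and group the coordinates into $j$ pairs. Choose one pair at random and set it equal to $(U,1-U)$, where $U$ is uniform on $[0,1]$. Let the remaining coordinates be independent and uniform on $[-1,0]$. The marginals are continuous, and so they may be transformed to uniform ones.

An orthant with a nonnegative vertex selects an arbitrary interval of values of $U$ for each pair. Hence, with $B_1,\dots,B_j$ independent Brownian motions,
$$E\sup W_F\ge j^{-1/2}\sum_{i=1}^jE\sup_{0\le s\le t\le1}\big(B_i(t)-B_i(s)\big)-1=\frac{\sqrt{\pi k}}2-1 .$$
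The term $-1$ allows for the pinning. By Lévy's theorem, each supremum has the law of $\sup_{t\le1}|B_i(t)|$, whose mean is $\sqrt{\pi/2}$. Since $\sqrt\pi/2>0.886>\kappa$, the uniform law is not least favourable among all laws when $k$ is large.
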